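\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\fin}{\subseteq_{f}}
\newcommand{\ra}{\rightarrow}
\newcommand{\Ra}{\Rightarrow}

\begin{document}

\title{Nonmonotonic Inference Operations\\ with No Deductive Infinitary Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaluzhny and Lehmann proved that, when the underlying logic has an
implication, every deductive cumulative inference operation on finite sets of
premises extends to one on arbitrary sets. We show that this hypothesis is
essentially necessary. Our logics are countable, compact, substitution-invariant
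propositional logics with at least one theorem. If such a logic has a
disjunction, or is protoalgebraic with a distributive lattice of theories, then
all these operations extend if and only if the logic has a deduction theorem,
in which implications may be finite sets of formulas. Otherwise one of them has
no deductive extension that respects logical equivalence. The deduction theorem
is also necessary for compact extensions in modular protoalgebraic logics, and
for the canonical extension in all protoalgebraic logics. For rational
operations the exact condition is weaker. In a distributive protoalgebraic logic
with a contradiction, they all extend if and only if the maximal consistent
theories form a closed set. This holds in product logic, which has no deduction
theorem. It fails in \L ukasiewicz logic and in the global modal logic K.
\end{abstract}

\section{Introduction}

One may describe a nonmonotonic reasoner by what it concludes from finite sets
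of facts, or by what it concludes from arbitrary sets. To pass from the first
description to the second, one must extend a finitary operation without losing
its properties. Freund and Lehmann~\cite{FL} studied this problem over an
arbitrary underlying logic. Cumulativity can always be kept, by a construction
of Makinson~\cite[Theorem~4.2]{FL}. Deductivity, the counterpart of the rule (S)
of~\cite{KLM}, can be kept along with it if the logic has an implication and a
disjunction~\cite[Theorem~7.9]{FL}. Kaluzhny and Lehmann~\cite[Theorem~8]{KL}
used antitonic representations to remove the disjunction.

Can the implication be removed as well? An implication, in these papers, must
satisfy the deduction theorem, and this excludes many fuzzy, substructural and
modal logics. We shall show that, in a large class of logics, the extension
theorem is \emph{equivalent} to the deduction theorem (Theorem~\ref{th:main}).
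The only weakening possible is to let an implication be a finite set of
formulas. Here is the counter-example for product logic. From a finite set $B$,
conclude all that follows from $B$ and $p^{n+1}\ra q$, where $n$ is the least
number for which $p\vee r_n$ does not follow from these. If there is no such
$n$, conclude all that follows from $B$ and $q$. This operation is deductive and
cumulative, but no choice of conclusions for $\{p\vee r_0,p\vee r_1,\ldots\}$ is
compatible with deductivity and logical equivalence.

Section~\ref{sec:compact} obtains the same equivalence for larger classes of
logics, when the extension must be compact or canonical.
Section~\ref{sec:rational} treats rational operations, for which
\cite[Section~8]{FL} uses the canonical extension. Here the deduction theorem is
not needed. We give a new extension, and find the exact condition on the logic,
within the class of Corollary~\ref{co:rat}.

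The closest negative result known to us is Schlechta's~\cite{Sch}: the operation
$\cC_{\cF}$ defined below may fail to be cumulative when $\cF$ is. That is a
defect of one construction, since Makinson's extension is still available. The
operations of Theorems~\ref{th:main} and~\ref{th:ratneg} defeat all
constructions. Other extensions and notions of compactness are studied
in~\cite{Freund,Herre}. Our use of substitutions comes from abstract algebraic
logic~\cite{BP,Cz}. In particular, the link between deduction theorems and
intersections of theories, used in Lemma~\ref{le:obs}, is due to
Czelakowski~\cite{Cz}.

Throughout, $\cL$ is the set of formulas of a countable propositional language
with infinitely many variables. The operation $\Cn$ is a compact consequence
operation in Tarski's sense, and $\sigma\Cn(X)\subseteq\Cn(\sigma X)$ for every
substitution $\sigma$. We assume that $\Cn(\emptyset)$ contains some formula
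$\top$. Commas denote unions, $A\fin X$ says that $A$ is a finite subset of $X$,
and a \emph{theory} is a set of the form $\Cn(X)$. The following properties are
assumed only where stated.
\begin{itemize}
\item $\cL$ has the \emph{deduction property} iff for all $a,b$ there is a
finite set $a\Ra b$ such that, for all $X$, $b\in\Cn(X,a)$ iff
$(a\Ra b)\subseteq\Cn(X)$. In~\cite{KL} this set is a singleton.
\item $\cL$ has a \emph{disjunction} iff some formula $p\vee q$ in two variables
satisfies $\Cn(X,a\vee b)=\Cn(X,a)\cap\Cn(X,b)$ for all $X,a,b$.
\item $\cL$ is \emph{admissible} iff its lattice of theories is distributive,
that is,
\[
\Cn(X,Y)\cap\Cn(X,Z)=\Cn(X,\Cn(Y)\cap\Cn(Z)).
\]
It is \emph{modular} iff this lattice is modular.
\item $\cL$ is \emph{protoalgebraic} iff some finite set $\Delta(p,q)$ of
formulas in two variables satisfies $\Delta(p,p)\subseteq\Cn(\emptyset)$ and
$q\in\Cn(p,\Delta(p,q))$.
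\end{itemize}
The last property is mild: any arrow with modus ponens and the theorem $p\ra p$
provides it. A language with a disjunction is admissible. Indeed, for finite $A$
and $B$, induction gives
$\Cn(X,A)\cap\Cn(X,B)=\Cn(X,\{a\vee b\mid a\in A,\ b\in B\})$, and compactness
does the rest.

\begin{lemma}\label{le:obs}
If $\cL$ lacks the deduction property, there are formulas $a,b$ and finite sets
$Y_0,Y_1,\ldots$ such that
\begin{equation}\label{eq:obs}
b\in\Cn(a,Y_n)\ \text{ for all } n,\qquad
b\notin\Cn\Bigl(a,\bigcap_n\Cn(Y_n)\Bigr),
\end{equation}
and infinitely many variables are \emph{fresh}, i.e., occur in none of $a$, $b$
and the $Y_n$. If $\cL$ is admissible, we may also require
$Y_{n+1}\subseteq\Cn(Y_n)$.
\end{lemma}

\begin{proof}
Choose $a,b$ for which no set $a\Ra b$ exists, and let the $Y_n$ enumerate the
finite sets $Y$ with $b\in\Cn(a,Y)$. If $b\in\Cn(a,I)$ for some
$I\fin\bigcap_n\Cn(Y_n)$, then $I$ could serve as $a\Ra b$, because every $X$
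with $b\in\Cn(X,a)$ includes some $Y_n$. So~(\ref{eq:obs}) holds. If $\cL$ is
admissible, replace each $Y_{n+1}$, in turn, by a finite subset of
$\Cn(Y_n)\cap\Cn(Y_{n+1})$ that yields $b$ together with $a$.

Let $\tau$ be an injective renaming of variables whose range misses infinitely
many variables, and let $\sigma$ be a substitution with $\sigma\tau$ the
identity. Then $\tau a$, $\tau b$ and the $\tau Y_n$ satisfy the first half
of~(\ref{eq:obs}). They also satisfy the second half, since $\sigma$ would carry
a failure of it back to $a$, $b$ and the $Y_n$.
\end{proof}

\section{Finitary operations}

An \emph{operation} is a map $\cC:2^{\cL}\to2^{\cL}$ such that $\cC(X)$ is a
theory, includes $X$, and depends only on $\Cn(X)$. In the words of~\cite{KL},
all our operations are supraclassical, left-absorbing and right-absorbing. We
consider three further properties.
\begin{align*}
&\text{(deductivity)} && \text{if } Y\subseteq X, \text{ then }
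  \cC(X)\subseteq\Cn(X,\cC(Y));\\
&\text{(cumulativity)} && \text{if } Y\subseteq\cC(X), \text{ then }
  \cC(X,Y)=\cC(X);\\
&\text{(compactness)} && \text{if } x\in\cC(X), \text{ there is } A\fin X
  \text{ such that}\\
& && x\in\cC(Y) \text{ whenever } A\subseteq Y\subseteq X.
\end{align*}
\emph{Finitary} operations, and their deductivity and cumulativity, are defined
in the same way with finite arguments only. An \emph{extension} of a finitary
$\cF$ is an operation that agrees with $\cF$ on finite sets. Extensions thus
respect logical equivalence. Without this requirement, one could keep
deductivity by putting $\cC(X)=\Cn(X)$ for all infinite $X$.

The \emph{canonical} extension of a deductive cumulative $\cF$ is
\[
\cC_{\cF}(X)=\{x\mid \text{for some } A\fin X,\ x\in\cF(A,B)
\text{ for all } B\fin\Cn(X)\}.
\]
Directly from the definition, it agrees with $\cF$ on finite sets and is
compact. The next theorem and its proof are those of~\cite{KL}. We give the
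argument to confirm that finite sets may replace single implications.

\begin{theorem}[Kaluzhny and Lehmann]\label{th:KL}
If $\cL$ has the deduction property and $\cF$ is a deductive cumulative finitary
operation, then $\cC_{\cF}$ is a deductive cumulative extension of $\cF$.
\end{theorem}

\begin{proof}
By iteration, for finite $A,B$ there is a finite set $A\Ra B$ such that
$B\subseteq\Cn(X,A)$ iff $(A\Ra B)\subseteq\Cn(X)$. Put
$\cS(X)=\bigcap_{B\fin\Cn(X)}\cF(B)$, and let $A\fin X$. If $x\in\cF(A,B)$ for
all $B\fin\Cn(X)$, deductivity gives $(A\Ra x)\subseteq\cS(X)$. Conversely,
$\Cn(A,\cS(X))\subseteq\cF(A,B)$ for all such $B$. Hence
$\cC_{\cF}(X)=\Cn(X,\cS(X))$, which is a deductive operation because $\cS$ is
antitonic.

Let $Y\subseteq\cC_{\cF}(X)$ and $B\fin\Cn(X,Y)$. Choose $G\fin\cS(X)$ with
$B\subseteq\Cn(X,G)$, and put $B'=(G\Ra B)\subseteq\Cn(X)$. Then
$G\subseteq\cF(B')$, so $B\subseteq\cF(B')$. As $B'\subseteq\Cn(B)$, we get
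$\cF(B)=\cF(B,B')=\cF(B')\supseteq\cS(X)$. Thus $\cS(X,Y)=\cS(X)$, and
$\cC_{\cF}(X,Y)=\cC_{\cF}(X)$.
\end{proof}

Three of our counter-examples come from one construction. The reasoner has a
list of sets of assumptions $Z_0,Z_1,\ldots$ and a list of finite \emph{tests}
$E_0,E_1,\ldots$. It abandons $Z_n$ when this set, together with the facts,
entails $E_n$. Formally, the \emph{level} $\ell(B)$ of a finite set $B$ is the
least $n$ with $E_n\not\subseteq\Cn(B,Z_n)$, or $\infty$ if there is none. We
write
\[
T_n=\bigcup_{k<n}E_k,\qquad T=\bigcup_k E_k .
\]

\begin{lemma}\label{le:level}
Suppose that the $Z_n$, the $E_n$ and a further set $Z_\infty$ satisfy:
\begin{enumerate}
\item $Z_{n+1}\subseteq\Cn(Z_n,E_n)$ for all $n$;
\item if $B$ is finite and $\ell(B)=\infty$, then $Z_\infty\subseteq\Cn(B,Z_n)$
for arbitrarily large finite $n$.
\end{enumerate}
Then $\cF(B)=\Cn(B,Z_{\ell(B)})$ is a deductive cumulative finitary operation,
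and $\cF(T_n)\subseteq\Cn(T_n,Z_n)$ for all $n$.
\end{lemma}

\begin{proof}
The level of $B$ depends only on $\Cn(B)$, so $\cF$ is a finitary operation. For
$n<\ell(B)$, condition~1 gives $\Cn(B,Z_{n+1})\subseteq\Cn(B,Z_n)$. With
condition~2, this shows that
\begin{equation}\label{eq:level}
\cF(B)\subseteq\Cn(B,Z_n)\quad\text{for all } n\le\ell(B).
\end{equation}
If $A\subseteq B$, then $\ell(A)\le\ell(B)$, so
$\cF(B)\subseteq\Cn(B,Z_{\ell(A)})=\Cn(B,\cF(A))$. If $B\fin\cF(A)$,
then~(\ref{eq:level}) gives $\Cn(A,B,Z_n)=\Cn(A,Z_n)$ for all $n\le\ell(A)$. So
$A\cup B$ has the same level and the same value as $A$. The last assertion
follows from~(\ref{eq:level}), since $\ell(T_n)\ge n$.
\end{proof}

\section{Admissible languages}

We shall use tests that all follow from the formula $a$ of Lemma~\ref{le:obs}.
The value of any extension at $T\cup\{a\}$ is then known, and it bounds $\cC(T)$
from below. The finite parts of $T$ bound $\cC(T)$ from above, and the two bounds
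will conflict. The tests require only a weak form of disjunction.

\begin{lemma}\label{le:disj}
Suppose $\cL$ has a disjunction, or is admissible and protoalgebraic. There is a
finite set $D(p,q)$ of formulas in two variables such that
$D(p,q)\subseteq\Cn(p)\cap\Cn(q)$ and $p\in\Cn(D(p,p))$.
\end{lemma}

\begin{proof}
In the first case take $\{p\vee q\}$. In the second, $p$ belongs to both
$\Cn(\Delta(q,p),p)$ and $\Cn(\Delta(q,p),q)$. So $p\in\Cn(\Delta(q,p),D)$ for
some $D\fin\Cn(p)\cap\Cn(q)$. This remains true when the variables of $D$ other
than $p,q$ are replaced by $p$. Substituting $p$ for $q$ then gives
$p\in\Cn(D(p,p))$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose $\cL$ has a disjunction, or is admissible and protoalgebraic. Then these
conditions are equivalent:
\begin{enumerate}
\item $\cL$ has the deduction property;
\item every deductive cumulative finitary operation has a deductive cumulative
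extension;
\item every deductive cumulative finitary operation has a deductive extension.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:KL}, 1 implies 2, and 2 clearly implies 3. Suppose 1 fails.
Take $a$, $b$ and $Y_n$ from Lemma~\ref{le:obs}, with
$Y_{n+1}\subseteq\Cn(Y_n)$, and distinct fresh variables $r_0,r_1,\ldots$. Put
\[
Z_n=Y_n,\qquad E_n=D(a,r_n),\qquad Z_\infty=\{b\}.
\]
Condition~1 of Lemma~\ref{le:level} holds. For condition~2, let $\ell(B)=\infty$
and take any $n$ such that $r_n$ does not occur in $B$. We have
$D(a,r_n)\subseteq\Cn(B,Y_n)$. Substituting $a$ for $r_n$ gives
$D(a,a)\subseteq\Cn(B,Y_n)$. So $a\in\Cn(B,Y_n)$, and hence $b\in\Cn(B,Y_n)$.

Let $\cF$ be the resulting deductive cumulative operation, and suppose that
$\cC$ is a deductive extension of it. Since $T\subseteq\Cn(a)$, the set $\{a\}$
has level $\infty$ and is logically equivalent to $T\cup\{a\}$. Therefore
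\begin{equation}\label{eq:lower}
b\in\cF(a)=\cC(a,T)\subseteq\Cn(a,\cC(T)).
\end{equation}
On the other hand, for every $n$,
\begin{equation}\label{eq:upper}
\cC(T)\subseteq\Cn(T,\cF(T_n))\subseteq\Cn(T,Y_n).
\end{equation}
Let $\sigma$ replace every $r_n$ by $\top$. It fixes $a$, $b$ and the $Y_n$, and
$\sigma T=D(a,\top)\subseteq\Cn(\emptyset)$. By~(\ref{eq:upper}),
$\sigma\cC(T)\subseteq\bigcap_n\Cn(Y_n)$. By~(\ref{eq:lower}),
$b\in\Cn(a,\sigma\cC(T))$. This contradicts~(\ref{eq:obs}).
\end{proof}

Admissibility cannot be omitted from the theorem. Let the formulas be the terms
of abelian groups, and let $\Cn(X)$ consist of the terms whose values, in the
free abelian group, lie in the subgroup generated by $X$. This logic is modular,
and it is protoalgebraic with $\Delta(p,q)=\{q-p\}$. It lacks the deduction
property, since $p\Ra q$ would be included in
$\Cn(q)\cap\Cn(q-p)=\Cn(\emptyset)$. Yet condition~3 holds. Put $\cC(X)=\cF(A)$
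if $\Cn(X)=\Cn(A)$ for a finite $A$, and $\cC(X)=\Cn(X)$ if there is no such $A$.
This is deductive, because subgroups of finitely generated abelian groups are
finitely generated.

\section{Compact extensions}\label{sec:compact}

The extension of Theorem~\ref{th:KL} is compact. If we ask for this too,
modularity can replace admissibility, and the preceding example is covered.

\begin{theorem}\label{th:mod}
Suppose $\cL$ is modular and protoalgebraic. Every deductive cumulative finitary
operation has a compact, deductive and cumulative extension iff $\cL$ has the
deduction property.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:KL} and~\ref{th:main}, it suffices to find a counter-example
when $\cL$ is not admissible. By compactness of $\Cn$, there are then a finite
$A$, theories $V_0,V_1$ and a formula $b$ such that
\[
b\in W=\Cn(A,V_0)\cap\Cn(A,V_1),\qquad b\notin\Cn(A,V_0\cap V_1).
\]
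Put $Y_i=V_i\cap W$. As $A\subseteq W$, modularity gives $\Cn(A,Y_i)=W$. So
\begin{equation}\label{eq:mod}
b\in\Cn(A,Y_0)=\Cn(A,Y_1),\qquad b\notin\Cn(A,\Cn(Y_0)\cap\Cn(Y_1)).
\end{equation}
The renaming of Lemma~\ref{le:obs} preserves~(\ref{eq:mod}), so we may take
distinct fresh variables $t_{n,a}$ for $n\ge0$ and $a\in A$. Put
$E_n=\{t_{n,a}\mid a\in A\}$, $Z_\infty=T\cup\{b\}$ and
\[
Z_n=Y_{n\bmod 2}\ \cup\ T_n\ \cup
\bigcup_{k\ge n,\ a\in A}\bigl(\Delta(a,t_{k,a})\cup\Delta(t_{k,a},a)\bigr).
\]
The theory $\Cn(Z_n,E_n)$ includes $A$. It therefore includes $Y_0$, $Y_1$ and
$T$, and contains $b$. Both conditions of Lemma~\ref{le:level} follow. Let $\cF$
be the operation obtained, and suppose that $\cC$ is a compact, deductive and
cumulative extension.

The set $A$ has level $\infty$, so $T\cup\{b\}\subseteq\cF(A)$. Cumulativity and
deductivity give
\[
b\in\cC(A)=\cC(A,T)\subseteq\Cn(A,\cC(T)).
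\]
Let $\sigma$ replace all variables of $T$ by $\top$. Let $\sigma_n$ replace
$t_{k,a}$ by $\top$ if $k<n$, and by $a$ if $k\ge n$. Take $x\in\cC(T)$. For all
large $n$ we have $\sigma x=\sigma_nx$ and, by compactness of $\cC$,
$x\in\cF(T_n)\subseteq\Cn(Z_n)$. Since $\sigma_nZ_n\subseteq\Cn(Y_{n\bmod2})$, it
follows that $\sigma x\in\Cn(Y_0)\cap\Cn(Y_1)$. But $b\in\Cn(A,\sigma\cC(T))$,
contradicting~(\ref{eq:mod}).
\end{proof}

For the canonical extension, no assumption on the lattice of theories is needed.

\begin{theorem}\label{th:can}
Suppose $\cL$ is protoalgebraic. Then $\cC_{\cF}$ is deductive for every
deductive cumulative finitary $\cF$ iff $\cL$ has the deduction property.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{th:KL}. For the other, take $a$, $b$ and $Y_n$
from Lemma~\ref{le:obs}, and re-enumerate so that each $Y_n$ is repeated
infinitely often. With distinct fresh variables $s_n$ and $t_{n,y}$, put
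$Z_\infty=\cL$ and
\[
E_n=\{s_n\}\cup\{t_{n,y}\mid y\in Y_{n+1}\},\qquad
Z_n=Y_n\cup\bigcup_{k\ge n,\ y\in Y_{k+1}}\Delta(t_{k,y},y).
\]
Condition~1 of Lemma~\ref{le:level} is clear. If $\ell(B)=\infty$ and $s_n$ does
not occur in $B$, then $B\cup Z_n$ entails a variable that does not occur in it,
so $\Cn(B,Z_n)=\cL$. This is condition~2.

The resulting $\cF$ satisfies $b\in\cF(a,B)$ for every finite $B$, whatever the
level of $B\cup\{a\}$. So $b\in\cC_{\cF}(a,T)$. Let $\sigma$ replace all
variables of $T$ by $\top$. Let $\sigma_n$ replace those of $T_n$ by $\top$, and
$t_{k,y}$ by $y$ for $k\ge n$. If $x\in\cC_{\cF}(T)$, then for all large $n$ we
have $x\in\cF(T_n)\subseteq\Cn(T_n,Z_n)$, and therefore
$\sigma x=\sigma_nx\in\Cn(Y_n)$. Because of the repetitions,
$\sigma x\in\bigcap_n\Cn(Y_n)$. Deductivity would give
$b\in\Cn(a,T,\cC_{\cF}(T))$, and applying $\sigma$ would
contradict~(\ref{eq:obs}).
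\end{proof}

\section{Rational operations}\label{sec:rational}

In this section $\cL$ has a \emph{contradiction}: a formula $\bot$ with
$\Cn(\bot)=\cL$. Every substitution instance of $\bot$ is again a contradiction,
since $\bot$ entails a variable that does not occur in it. A set $X$ is
\emph{consistent with} $Y$ iff $\Cn(X,Y)\ne\cL$. A \emph{maximal} theory is a
maximal consistent one. Every consistent set is included in a maximal theory.

A deductive cumulative operation, finitary or not, is \emph{rational} iff
$\cC(X)\subseteq\cC(X,Y)$ whenever $Y$ is consistent with $\cC(X)$;
see~\cite{LM,FL}. Equivalently, an operation is rational iff it satisfies
\begin{align}
&\text{if $Y$ is consistent with $\cC(X)$, then } \cC(X,Y)=\Cn(Y,\cC(X)),
\label{eq:R1}\\
&\text{if } \cC(X)=\cL, \text{ then } \cC(X,Y)=\cL. \label{eq:R2}
\end{align}

\begin{definition}
$\cL$ has a \emph{closed spectrum} iff its maximal theories form a closed subset
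of $2^{\cL}$ in the product topology.
\end{definition}

By compactness of $\Cn$, a limit of maximal theories is a theory that omits
$\bot$. Only its maximality is in question. Suppose that for each $a$ there is a
finite set, inconsistent with $a$, that is included in every maximal theory
omitting $a$. A limit that omits $a$ also includes this set, so the spectrum is
closed. This applies to languages with the deduction property, by means of
$a\Ra\bot$, and to those with an inconsistency lemma in the sense of~\cite{Raf}.

\begin{lemma}\label{le:spec}
Let $\cL$ be admissible, with a contradiction and a closed spectrum. Let $A$ and
$B$ be finite.
\begin{enumerate}
\item If $K$ is a set of maximal theories, then $A$ is consistent with
$\bigcap K$ iff some member of $K$ includes $A$. (Here $\bigcap\emptyset=\cL$.)
\item There is $G\fin\Cn(A)\cap\Cn(B)$ such that every maximal theory including
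$G$ includes $A$ or $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar A$ be the intersection of the maximal theories that do not include $A$.
These theories form a compact set, and each has a finite subset inconsistent
with $A$. So there are finitely many sets $H_1,\ldots,H_r$, all inconsistent with
$A$, such that each of these theories includes some $H_i$. By admissibility, $A$
is inconsistent with $\bigcap_i\Cn(H_i)$, and hence with its superset $\bar A$.

If no member of $K$ includes $A$, then $\bar A\subseteq\bigcap K$. This gives the
nontrivial half of part~1. Both $A$ and $B$ are inconsistent with
$\bar A\cup\bar B$. By admissibility, so is some $G\fin\Cn(A)\cap\Cn(B)$, and
this $G$ satisfies part~2.
\end{proof}

Our extension uses a value of $\cF$ whenever a suitable one is consistent with
the premises. Otherwise it uses the antitonic operator $\cS$ of
Theorem~\ref{th:KL}, with each $\cF(B)$ enlarged to the intersection of the
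maximal theories above it.

\begin{theorem}\label{th:ratpos}
Let $\cL$ be admissible, with a contradiction and a closed spectrum. Every
rational finitary operation $\cF$ has a rational extension.
\end{theorem}

\begin{proof}
Let $f(B)$ be the set of maximal theories that include $\cF(B)$, and put
$K(X)=\bigcup_{B\fin\Cn(X)}f(B)$. By~(\ref{eq:R1}), if $G\fin\Cn(B)$ and some
member of $f(G)$ includes $B$, then $f(B)=\{M\in f(G)\mid B\subseteq M\}$. We
claim that, for finite $A$,
\begin{equation}\label{eq:K}
\text{if some member of $K(X)$ includes $A$, then }
\emptyset\ne f(A)\subseteq K(X).
\end{equation}
Let $A\subseteq M\in f(B)$, with $B\fin\Cn(X)$, and take $G$ from
Lemma~\ref{le:spec}. As $\cF(B)\ne\cL$, (\ref{eq:R2}) shows that $f(G)$ has a
member. That member includes $A$ or $B$. If it includes $B$, then
$M\in f(B)\subseteq f(G)$. In both cases some member of $f(G)$ includes $A$.
Hence $\emptyset\ne f(A)\subseteq f(G)\subseteq K(X)$, as claimed.

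Say that $X$ is \emph{anchored at} $B$ iff $B\fin\Cn(X)$ and $X$ is consistent
with $\cF(B)$. Thus $X$ is anchored at some set iff a member of $K(X)$ includes
$X$. Define
\[
\cC(X)=\begin{cases}
\Cn(X,\cF(B)) & \text{if $X$ is anchored at $B$,}\\
\Cn(X,\bigcap K(X)) & \text{if $X$ is not anchored.}
\end{cases}
\]
If $X$ is anchored at $B$ and at $B'$, both give the value $\Cn(X,\cF(B,B'))$,
by~(\ref{eq:R1}). So $\cC$ is a well-defined operation.

We show next that $\cC(X)=\cL$ iff $\cF(A)=\cL$ for some $A\fin\Cn(X)$. Given
such an $A$, no member of $K(X)$ includes it, by~(\ref{eq:K}). So $X$ is not
anchored, and $\cC(X)=\cL$ by Lemma~\ref{le:spec}. Conversely, if $\cC(X)=\cL$,
then $X$ is not anchored and some $A\fin X$ is inconsistent with $\bigcap K(X)$.
Any member of $f(A)$ would include both of these sets. So $f(A)=\emptyset$ and
$\cF(A)=\cL$.

It follows that $\cC$ satisfies~(\ref{eq:R2}). It also follows that $\cC$ extends
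$\cF$, since a finite $A$ with $\cF(A)\ne\cL$ is anchored at itself.

For~(\ref{eq:R1}), let $Y$ be consistent with $\cC(X)$. If $X$ is anchored at
$B$, so is $X\cup Y$, and we are done. Otherwise every $A\fin\Cn(X,Y)$ is
consistent with $\bigcap K(X)$. Lemma~\ref{le:spec} and~(\ref{eq:K}) give
$f(A)\subseteq K(X)$, and so $K(X,Y)=K(X)$. No member of this set includes $X$,
so $X\cup Y$ is not anchored either. Hence
$\cC(X,Y)=\Cn(X,Y,\bigcap K(X))=\Cn(Y,\cC(X))$.
\end{proof}

This proof used neither substitutions nor countability. The converse does not
need admissibility. Its counter-example is of a very simple kind: it selects,
from a linearly ordered list, the first maximal theory that includes the
premises.

\begin{theorem}\label{th:ratneg}
Let $\cL$ be protoalgebraic, with a contradiction. If its spectrum is not closed,
some rational finitary operation has no deductive cumulative extension.
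\end{theorem}

\begin{proof}
As $\cL$ is countable, some sequence $M_0,M_1,\ldots$ of maximal theories
converges to a consistent theory $Z$ that is not maximal. Choose a maximal
$M_\infty\supseteq Z$ and $a\in M_\infty\setminus Z$. After dropping finitely many
terms and repeating each remaining one, we may assume that $a\notin M_n$ for
finite $n$, and that $M_{2k}=M_{2k+1}$.

Let $\tau$ be an injective renaming whose range misses infinitely many variables,
and list these as $t_0,t_1,\ldots$. For $n\le\infty$, let $\sigma_n$ be the
substitution such that $\sigma_n\tau$ is the identity and
\[
\sigma_n t_j=\bot\ \text{ if } j\in\{n,n+2\},\qquad
\sigma_n t_j=\top\ \text{ otherwise.}
\]
In particular $\sigma_\infty$ sends every $t_j$ to $\top$. Put
$N_n=\sigma_n^{-1}(M_n)$. This is a theory that omits $\tau\bot$. We check that it
is maximal, an instance of the correspondence theorem of~\cite{BP}. If
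$x\notin N_n$, then $\bot\in\Cn(M_n,\sigma_nx)$, so
$\tau\bot\in\Cn(\tau M_n,\tau\sigma_nx)$. Both $\tau M_n$ and
$\Delta(x,\tau\sigma_nx)$ are subsets of $N_n$. Hence $\Cn(N_n,x)=\cL$.

We have $t_j\notin N_n$ iff $j\in\{n,n+2\}$, so the $N_n$ are distinct. Also,
for each $x$, $\sigma_nx=\sigma_\infty x$ for all large $n$. This has two
consequences.
\begin{itemize}
\item[(i)] A formula outside $N_\infty$ belongs to only finitely many $N_n$.
\item[(ii)] If $B$ is finite, then for all large $k$, $B\subseteq N_{2k}$ iff
$B\subseteq N_{2k+1}$.
\end{itemize}
Arrange the theories of finite index in the order
\[
N_0,\ N_2,\ N_4,\ \ldots\qquad\ldots,\ N_5,\ N_3,\ N_1 .
\]
Let $\cF(B)$ be the first of them that includes $B$, or $\cL$ if none does. This
is well defined: by~(ii), a finite set included in no theory of even index is
included in only finitely many of odd index. A set consistent with a maximal
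theory is a subset of it, so $\cF$ satisfies~(\ref{eq:R1}). It clearly
satisfies~(\ref{eq:R2}), and it is therefore rational.

Suppose that $\cC$ is a deductive cumulative extension, and let
$U=\{t_0,t_2,t_4,\ldots\}$. Every $N_n$ of odd index includes $U$. So if a finite
$B$ is included in no $N_n$ of even index, then $U\subseteq\cF(B)$. For such a
$B$, two uses of cumulativity show that
\begin{equation}\label{eq:recip}
\text{if } B\subseteq\cC(U), \text{ then } \cC(U)=\cC(U,B)=\cF(B).
\end{equation}

No theory in our list contains $\tau a$, so $\cC(\tau a)=\cL$. By cumulativity
and deductivity, $\cL=\cC(\tau a,U)\subseteq\Cn(\tau a,\cC(U))$. Since
$\tau a\in N_\infty$, there is some $x\in\cC(U)\setminus N_\infty$. By~(i), the set
\[
B=\{x\}\cup\{t_n\mid n\text{ even},\ x\in N_n\}
\]
is finite. It is included in $\cC(U)$ and in no $N_n$ of even index.
By~(\ref{eq:recip}), either $\cC(U)=N_k$ for an odd $k$, or $\cC(U)=\cL$. In the
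second case put $k=1$.

Finally, consider $G=\Delta(t_{k+2},\tau\bot)$. Its image under $\sigma_n$ is
$\Delta(\bot,\bot)\subseteq\Cn(\emptyset)$ when $n\in\{k,k+2\}$, and is the
inconsistent set $\Delta(\top,\bot)$ otherwise. So $G$ is included in $N_k$, in
$N_{k+2}$, and in no other $N_n$. Thus $G\subseteq\cC(U)$, and~(\ref{eq:recip})
gives $\cC(U)=\cF(G)=N_{k+2}$. But $N_{k+2}$ is neither $N_k$ nor $\cL$.
\end{proof}

Theorems~\ref{th:ratpos} and~\ref{th:ratneg} together give the rational
counterpart of Theorem~\ref{th:main}.

\begin{corollary}\label{co:rat}
Let $\cL$ be admissible and protoalgebraic, with a contradiction. Then these
conditions are equivalent:
\begin{enumerate}
\item $\cL$ has a closed spectrum;
\item every rational finitary operation has a rational extension;
\item every rational finitary operation has a deductive cumulative extension.
\end{enumerate}
\end{corollary}

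\section{Conclusion and open problems}

We end by applying the two criteria to some familiar logics, each taken with the
compact consequence operation of its usual Hilbert calculus. The table shows
whether every finitary operation of a given kind has an extension of the same
kind.
\begin{center}
\begin{tabular}{l|c|c}
 & deductive and cumulative & rational\\ \hline
classical, intuitionistic & yes & yes\\
product & no & yes\\
\L ukasiewicz, global K & no & no
\end{tabular}
\end{center}
All five are protoalgebraic and have a contradiction, and the first two have the
deduction property. In product and \L ukasiewicz logic, $b\in\Cn(X,a)$ iff
$a^k\ra b\in\Cn(X)$ for some $k\ge1$, where $a^k$ is a $k$-fold strong
conjunction~\cite{Hajek}. The same holds for global K if $a^k$ stands for
$a\wedge\Box a\wedge\cdots\wedge\Box^{k-1}a$~\cite{Kracht}. So, in the presence
of $X$, a common consequence of $a$ and $c$ follows from some $a^k\vee c^k$,
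which belongs to $\Cn(a)\cap\Cn(c)$. These three logics are therefore admissible.

In product logic, the sets $Y_n=\{p^{n+1}\ra q\}$ satisfy~(\ref{eq:obs}) with
$a=p$ and $b=q$. Otherwise some $p^k\ra q$ would follow from $p^{k+1}\ra q$, which
the values $p=1/2$, $q=2^{-k-1}$ refute. The proof of Theorem~\ref{th:main} then
produces the example of the introduction. On the other hand, a maximal theory
that omits $a$ contains some $\neg(a^k)$, and this is equivalent to $\neg a$ in
product logic. So the spectrum is closed.

The canonical extension could not have replaced that of Theorem~\ref{th:ratpos}
here. Let $\cF(B)$ be the first consistent theory of the form
$\Cn(B,Y_n,\neg t_n)$, or $\cL$ if there is none, where
$U=\{t_0,t_1,\ldots\}$ is a set of variables other than $p,q$. This $\cF$ is
rational, and $q\in\cC_{\cF}(p,U)$. Any $x\in\cC_{\cF}(U)$ belongs to
$\Cn(t_0,\ldots,t_{n-1},Y_n,\neg t_n)$ for all large $n$. Substitute $\bot$ for
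$t_n$ and $\top$ for the other $t_j$. For large $n$ the image of $x$ does not
depend on $n$, and it lies in $\Cn(Y_n)$, hence in all these decreasing theories.
As in Theorem~\ref{th:can}, $\cC_{\cF}$ is not deductive.

In \L ukasiewicz logic, let $M_n$ be the set of formulas of value $1$ when
$p=1-1/n$ and all other variables are $0$. If $x\notin M_n$, then
$\neg(x^k)\in M_n$ for some $k$, so $M_n$ is maximal. A cluster point of the $M_n$
omits $p$. By continuity it is included in the consistent theory given by $p=1$,
so it is not maximal. For K, let $M_n$ be the set of formulas true everywhere on
a directed cycle of length $n$, with $p$ false at exactly one point and the other
variables false everywhere. Again $x\notin M_n$ implies $\neg(x^n)\in M_n$. A
cluster point omits $p$. Since formulas have finite modal depth, it is included
in the theory of a single reflexive point where $p$ holds. Neither logic has a
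closed spectrum.

Two questions remain. We do not know whether conditions~1 and~2 of
Theorem~\ref{th:main} are equivalent in all protoalgebraic logics. Linear
consequence over the two-element field is a natural test case. Nor do we know
whether modularity can be removed from Theorem~\ref{th:mod}.

\end{document}
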